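# Closed-form estimation in mixed-type PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-type principal component analysis (MTPCA) estimates a latent covariance matrix by explicit moment formulas, except for pairs of binary variables, where an equation is solved numerically. We determine exactly when this exception can be removed. Explicit formulas exist for almost all parameter values if the data contain a Gaussian variable, or if the latent dimension exceeds the number of non-binary variables by at most one. In every other case there is no explicit formula for any binary–binary covariance or any principal component variance, on any open set of parameters. This holds even if the formula may use moments of any order, roots of polynomials and arbitrary smooth functions of two variables. The same argument shows that Pearson's tetrachoric correlation is not a finite superposition of smooth functions of two variables.

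## 1 Introduction

### 1.1 Problem description and past approaches

An estimator that can be written down is cheap to compute, needs no starting value and is easy to analyze. This is a main attraction of MTPCA (Heinonen and Virta, 2026), in which Gaussian, exponential, Poisson and binary variables are driven by shared Gaussian factors. The four types form ten kinds of pairs, and for nine of them the latent covariance is an explicit function of sample moments. For two binary variables it is only defined implicitly. We ask whether a better formula could close this last case, possibly by using higher moments or the other variables in the data.

The implicit equation is that of the tetrachoric correlation (Pearson, 1900). It has an explicit solution when both variables are balanced (Sheppard, 1899). In general it is solved iteratively (Olsson, 1979), approximated (Bonett and Price, 2005) or interpolated from a three-dimensional table (Yoon et al., 2021). The solution is routinely said to have no closed form, but we know of no proof. A proof would also not settle our question, because a model with many variables supplies many more moment equations than parameters.

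Impossibility results for formulas come from two traditions. The first fixes the permitted operations, such as exponentials, logarithms and quadratures (Rosenlicht, 1969; Khovanskii, 2003). The second, which starts from the thirteenth problem of Hilbert (1902), restricts only the number of arguments of the functions used. Continuous functions of two variables can express every continuous function on a cube (Kolmogorov, 1957), but smooth ones cannot. Ostrowski (1920) obtained an explicit non-representable function from the fact that it satisfies no algebraic differential equation. That criterion does not apply to the tetrachoric correlation, which satisfies such equations. Stepanova (2019) and Beloshapka (2026) show that certain differential equations have non-representable solutions, which does not decide the matter for a prescribed function.

### 1.2 Our contributions

We adopt the generous notion of a formula from the second tradition and find the exact boundary between the MTPCA models that have closed-form moment estimators and those that do not (Theorem 1). The negative half has to exclude infinitely many functions at once, since consistency determines an estimator only at those moment vectors that the model can produce. The method also settles the classical $2\times2$ table (Theorem 2).

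On the positive side, two continuous variables give a short formula based on an instrumental variable regression (Theorem 3). A single continuous variable is enough if higher moments are used (Theorem 4).

The positive results start from the moment generating function of the truncated normal distribution (Tallis, 1961). The negative results use derivations and Kähler differentials in the manner of Ax (1971), and the differential system for orthant probabilities of Plackett (1954) and Koyama and Takemura (2015). As in Galois theory, the obstruction is an iterated commutator.

### 1.3 Manuscript structure

Section 2 gives the model, the definition of a closed form and the four theorems. Section 3 contains examples and Section 4 discusses the limits of the results. All proofs are in Appendix A.

## 2 Closed forms for MTPCA

### 2.1 Model

Let $Z\sim \mathrm N_d(0,I)$ and $W=\mu+LZ$, where $L\in\mathbb R^{p\times d}$ has rows $l_j^\top$ and $1\le d\le p$. Given $Z$, the observed variables are independent, and each has one of the distributions

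$$
\mathrm N(W_j,\tau^2),\qquad \mathrm{Exp}(e^{W_j}),\qquad \mathrm{Poi}(e^{W_j}),\qquad \mathrm{Ber}(\Phi(W_j)).
$$

These types occur $p_1,p_2,p_3,p_4$ times, respectively. The exponential distribution is parametrized by its rate, $\tau^2$ is known, and $\Phi,\varphi$ are the standard normal distribution function and density. Let $\mathcal A$ index the exponential and Poisson variables and $\mathcal B$ the binary ones.

The targets are $\Sigma=LL^\top=(\sigma_{ij})$ and its $d$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the principal component variances. We keep the identifiability constraint of Heinonen and Virta (2026),

$$
\mu_j=s_j\|l_j\|\sqrt{1+\|l_j\|^2},\qquad s_j\in\{-1,1\},\quad j\in\mathcal B .
$$

With the signs fixed, the parameter $\theta$ consists of $L$ and the remaining $\mu_j$. "Almost every" refers to Lebesgue measure in $\theta$.

For distinct $i,j\in\mathcal B$, put $a=\Phi^{-1}(\mathrm EX_i)$ and $b=\Phi^{-1}(\mathrm EX_j)$. Then $\sigma_{ii}=a^2$, $\sigma_{jj}=b^2$ and

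$$
\sigma_{ij}=\rho\sqrt{(1+a^2)(1+b^2)},\qquad\text{where}\qquad \Phi_2(a,b;\rho)=\mathrm E(X_iX_j). \tag{1}
$$

Here $\Phi_2$ is the standard bivariate normal distribution function with correlation $\rho$. Theorem 1 of Heinonen and Virta (2026) gives explicit formulas for all entries of $\Sigma$ other than these $\sigma_{ij}$.

### 2.2 Existence of closed-form estimators

**Definition.** A function $H$ is a *closed form* at $x_0\in\mathbb R^m$ if it is the last of a finite sequence of $C^\infty$ functions near $x_0$, each of which is one of the following:

- (a) a coordinate;
- (b) an arbitrary $C^\infty$ function of two earlier members;
- (c) a simple root of a polynomial whose coefficients are earlier members.

A quantity $g(\theta)$ has a *closed-form moment estimator* at $\theta_0$ if $g(\theta)=H(x(\theta))$ for all $\theta$ near $\theta_0$, where $x(\theta)$ is a finite vector of moments $\mathrm E_\theta\prod_jX_j^{n_j}$, $n_j\in\mathbb N_0$, and $H$ is a closed form at $x(\theta_0)$.

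The last identity says that $H$ evaluated at the sample moments is consistent near $\theta_0$. Step (b) covers arithmetic, $\exp$, $\log$, $\Phi$, $\Phi^{-1}$ and every special function of two arguments, wherever these are smooth. Step (c) covers simple eigenvalues.

**Theorem 1.** *Let $p_4\ge2$, and let $g$ be either a covariance $\sigma_{ij}$ with distinct $i,j\in\mathcal B$, or one of $\lambda_1,\dots,\lambda_d$.*

1. *If $p_1\ge1$ or $d\le p_2+p_3+1$, then $g$ has a closed-form moment estimator at almost every $\theta$.*
2. *If $p_1=0$ and $d\ge p_2+p_3+2$, then $g$ has a closed-form moment estimator at no $\theta$.*

The next result involves neither a rank condition nor the identifiability constraint. For $\max(0,\pi_1+\pi_2-1)<\pi_{12}<\min(\pi_1,\pi_2)$, the tetrachoric correlation $R(\pi_1,\pi_2,\pi_{12})$ is the unique $\rho$ satisfying $\Phi_2(\Phi^{-1}(\pi_1),\Phi^{-1}(\pi_2);\rho)=\pi_{12}$.

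**Theorem 2.** *The function $R$ is not a closed form at any point of its domain.*

The number two in step (b) is optimal, since the single three-variable function $R$ solves (1). By Kolmogorov's theorem, smoothness cannot be weakened to continuity. Note also that $\Phi_2$ itself is a closed form at almost every point, through the two-variable $T$-function of Owen (1956). It is the inversion that requires a third variable.

### 2.3 Estimation with two continuous variables

Let $V$ collect the Gaussian variables and the negative logarithms of the exponential variables.

**Theorem 3.** *Let $i,j\in\mathcal B$ and suppose that the two-column matrix $C=(\mathrm{Cov}(V,X_i),\mathrm{Cov}(V,X_j))$ has rank two. Put*

$$
\begin{pmatrix}\omega_1\\ \omega_2\end{pmatrix}=(C^\top C)^{-1}C^\top\mathrm{Cov}(V,X_iX_j),\qquad z_1=\Phi^{-1}(\omega_1),\quad z_2=\Phi^{-1}(\omega_2).
$$

*Then $\omega_1,\omega_2\in(0,1)$ and the solution of (1) is*

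$$
\rho=\frac{2(ab-z_1z_2)}{a^2+b^2+z_1^2+z_2^2}. \tag{2}
$$

Thus one regresses $X_iX_j$ on $X_i$ and $X_j$, with $V$ as instruments, and transforms the two slopes. The sample version lies in $[-1,1]$ whenever it is defined. For a sample of size $n$, it is defined with probability tending to one, and the delta method gives asymptotic normality at rate $\sqrt n$.

### 2.4 Estimation with one continuous variable

Now let $V$ be a single such variable. Put $\alpha=\mathrm{Cov}(V,X_i)/\varphi(a)$, $\beta=\mathrm{Cov}(V,X_j)/\varphi(b)$, $m_1(t)=\alpha(a+\alpha t)$ and $m_2(t)=\beta(b+\beta t)$. With dots denoting derivatives in $t$, define

$$
\pi(t)=\frac{\mathrm E(e^{tV}X_iX_j)}{\mathrm E(e^{tV})},\qquad h=\ddot\pi+m_1\dot\pi,\qquad \Psi=(m_1-m_2)(\dot h+m_2h)-(\alpha^2-\beta^2)h .
$$

Write $\dot\Psi/\Psi=\psi_0+\psi_1t+\cdots$. The coefficients $\psi_0,\dots,\psi_5$ are rational in $a,b,\alpha,\beta$ and the moments $\mathrm E(V^r)$, $\mathrm E(V^rX_iX_j)$, $r\le9$. Finally, let $e_1,e_2$ solve the linear equations

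$$
\psi_4=e_1\psi_3-e_2\psi_2,\qquad \psi_5=e_1\psi_4-e_2\psi_3,
$$

and put $\kappa_0=-\psi_0-e_1$ and $\kappa_1=-\psi_1-e_1^2+2e_2$.

**Theorem 4.** *Let $d\ge2$. For almost every $\theta$, these quantities are well defined and*

$$
\rho=\frac{\kappa_1(\alpha a+\beta b)-\kappa_0(\alpha^2+\beta^2)}{\kappa_1(\alpha b+\beta a)-2\kappa_0\alpha\beta}. \tag{3}
$$

Consequently, if moments involving logarithms of the exponential variables are admitted, the dividing condition of Theorem 1 becomes "$p_1+p_2\ge1$ or $d\le p_3+1$".

## 3 Examples

### 3.1 A population example

Take $a=1$, $b=2$ and $\rho=3/5$, so that $\sigma_{ii}=1$, $\sigma_{jj}=4$ and $\sigma_{ij}=3\sqrt{10}/5$. Any continuous variables satisfying the rank condition give the slopes $\Phi(7/4)$ and $\Phi(-1/4)$. Formula (2) returns $2(2+7/16)/(5+50/16)=3/5$, without evaluating $\Phi_2$.

### 3.2 The Zoo data

Heinonen and Virta (2026) fit $d=3$ components to 15 binary variables, which requires solving 105 equations of the form (1). Every cell probability of the $2^{15}$ table is a linear combination of moments. By Theorem 1, no closed form in the entire table is therefore consistent for even one of these covariances, or for one of the three component variances. Adding one count variable would not change this. Adding two count variables, or one Gaussian variable, would.

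## 4 Discussion

For discrete data with $d\ge p_3+2$, the implicit step of MTPCA is forced by the model. Once a continuous variable is observed, it can be avoided for almost all parameters.

The impossibility results concern exact formulas and place no limit on approximations. For binary data they cover all closed forms in the empirical distribution. For counts they cover polynomial moments, and we do not know whether other averages, such as frequencies of zeros, change the answer. We make no efficiency claims for the new estimators. Formula (2) will be unstable when $C$ is nearly of rank one, and (3) uses such high moments that it is mainly an existence result.

## A Auxiliary results and proofs

For a vector $Y\sim\mathrm N(0,\Gamma)$ indexed by $\mathcal B$, with $\Gamma=(\gamma_{ij})$ positive definite, write $P_S(y,\Gamma)=\mathrm P(Y_j\le y_j\text{ for all }j\in S)$. In particular, $P_\emptyset=1$.

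**Lemma 1.** *For $w\in\mathbb R^d$ and $S\subseteq\mathcal B$,*

$$
\mathrm E\Big(e^{w^\top Z}\prod_{j\in S}X_j\Big)=e^{\|w\|^2/2}\,P_S\big(\mu_{\mathcal B}+L_{\mathcal B}w,\ I+L_{\mathcal B}L_{\mathcal B}^\top\big).
$$

*Proof.* Condition on $Z$ and complete the square. The left side becomes $e^{\|w\|^2/2}\,\mathrm E\prod_{j\in S}\Phi(y_j+l_j^\top Z)$, where $y_j=\mu_j+l_j^\top w$. This expectation is the probability that $\varepsilon_j-l_j^\top Z\le y_j$ for all $j\in S$, for independent standard normal $\varepsilon_j$. ∎

*Proof of Theorem 3.* Each coordinate of $V$ is the corresponding $W_c$ plus a Gaussian or Gumbel error that is independent of $Z$ and of the binary variables. Lemma 1 gives, for $t$ near zero,

$$
\frac{\mathrm E(e^{t^\top V}X_iX_j)}{\mathrm E(e^{t^\top V})}=\Phi_2(a+\alpha^\top t,\ b+\beta^\top t;\rho), \tag{4}
$$

where $\alpha=\mathrm{Cov}(V,W_i)/\sqrt{1+\sigma_{ii}}$ and $\beta=\mathrm{Cov}(V,W_j)/\sqrt{1+\sigma_{jj}}$. Differentiating (4) and its univariate analogue at zero gives $C=(\varphi(a)\alpha,\varphi(b)\beta)$ and

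$$
\mathrm{Cov}(V,X_iX_j)=\varphi(a)\,\Phi\Big(\frac{b-\rho a}{\sqrt{1-\rho^2}}\Big)\alpha+\varphi(b)\,\Phi\Big(\frac{a-\rho b}{\sqrt{1-\rho^2}}\Big)\beta .
$$

Hence $z_1,z_2$ are the two arguments of $\Phi$ in this display. With $Q=(a^2-2\rho ab+b^2)/(1-\rho^2)$, expansion gives $a^2+z_1^2=b^2+z_2^2=Q$ and $ab-z_1z_2=\rho Q$. The rank condition forces $a^2=\sigma_{ii}>0$, so $Q>0$ and (2) follows. ∎

*Proof of Theorem 4.* The quantities $\alpha,\beta$ agree with those in (4), so $\pi(t)=\Phi_2(a+\alpha t,b+\beta t;\rho)$. Let $f(t)$ be the bivariate normal density at the same point. Then $\dot f=-\ell f$, where $\ell(t)=\ell_0+\ell_1t$ and

$$
(1-\rho^2)\ell_0=\alpha a+\beta b-\rho(\alpha b+\beta a),\qquad (1-\rho^2)\ell_1=\alpha^2+\beta^2-2\rho\alpha\beta .
$$

Write $\dot\pi=A+B$ with $A=\alpha\,\partial_a\pi$ and $B=\beta\,\partial_b\pi$. Differentiation gives $\dot A=-m_1A+c_1f$ and $\dot B=-m_2B+c_2f$, where $c_1=\alpha(\beta-\rho\alpha)$ and $c_2=\beta(\alpha-\rho\beta)$. With $\Delta=m_1-m_2$, we get $h=\Delta B+(c_1+c_2)f$ and then

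$$
\Psi=Uf,\qquad U=c_2\Delta^2+(c_1+c_2)\{\Delta(m_2-\ell)-\dot\Delta\}.
$$

The polynomial $U$ has degree at most two.

Suppose that $U(t)=U(0)(1-r_1t)(1-r_2t)$ with $U(0)r_1r_2(r_1-r_2)\ne0$, and that $D=(\alpha^2-\beta^2)(\alpha b-\beta a)\neq0$. Then

$$
\dot\Psi/\Psi=-\ell_0-\ell_1t-\sum_{k\ge0}(r_1^{k+1}+r_2^{k+1})t^k .
$$

The linear equations have determinant $\pm r_1^3r_2^3(r_1-r_2)^2\neq0$ and solution $e_1=r_1+r_2$, $e_2=r_1r_2$. Thus $\kappa_0=\ell_0$ and $\kappa_1=\ell_1$. The numerator and denominator of (3) are then $\rho D/(1-\rho^2)$ and $D/(1-\rho^2)$.

Our suppositions say that finitely many rational functions of $(a,b,\alpha,\beta,\rho)$ do not vanish. None vanishes identically: this is clear for $D$, and at $(0,0,2,1,0)$ we have $U=-30t^2-12$. For $d\ge2$, the map $\theta\mapsto(a,b,\alpha,\beta,\rho)$ is analytic on the connected set where $l_i,l_j\ne0$. Its image has interior points, because the lengths of $l_i,l_j$, their angle and their inner products with a third row can be varied freely. The exceptional set is therefore null. ∎

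We turn to the negative results. The plan is to construct derivations that obey the chain rule at every step of a given formula and annihilate the parameters, but do not annihilate a chosen orthant probability.

Fix $\theta_0\in\mathbb R^N$ and replace each smooth germ at $\theta_0$ by its Taylor series. This respects sums, products and the partial derivatives $\partial_1,\dots,\partial_N$, and it is injective on analytic germs. Let $M$ be the differential closure of the fraction field of $\mathbb C[[\theta-\theta_0]]$. We use two of its standard properties (Kolchin, 1974; McGrail, 2000):

- Its field of constants is $\mathbb C$.
- A finite system of polynomial differential equations over $M$ that is solvable in a differential field extension is solvable in $M$.

Write $\nabla v=(\partial_1v,\dots,\partial_Nv)\in M^N$. All spans are over $M$. A germ is called *algebraic* if it is real analytic and algebraic over $\mathbb C(\theta)$.

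Let $\mathfrak g$ be the complex Lie algebra of derivations of $M$ that vanish on $\mathbb C(\theta)$ and commute with every $\partial_i$. They vanish on algebraic germs. For algebraic $q$ and $\delta\in\mathfrak g$, the ratio $\delta e^q/e^q$ is constant, since its gradient is $\delta\nabla q=0$. Hence

$$
\mathfrak n=\{\delta\in\mathfrak g:\ \delta e^q=0\text{ for all algebraic }q\}
$$

contains every commutator.

Let $\Omega$ be the space of Kähler differentials $\mathrm Dv$ of $M$ over $\mathbb C(\theta)$. Its $M$-linear functionals are the derivations of $M$ that vanish on $\mathbb C(\theta)$, through $\langle\delta,\mathrm Dv\rangle=\delta v$. The rule $\partial_i(u\,\mathrm Dv)=(\partial_iu)\mathrm Dv+u\,\mathrm D(\partial_iv)$ makes $\Omega$ a module over the ring $\mathcal D=M[\partial_1,\dots,\partial_N]$ of linear differential operators. The $\mathcal D$-linear maps $\Omega\to M$ are exactly the elements of $\mathfrak g$.

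**Lemma 2.** *Every $\mathcal D$-linear map from a submodule of $\Omega$ to $M$ extends to an element of $\mathfrak g$.*

*Proof.* By Baer's criterion for injectivity, it suffices to extend a $\mathcal D$-linear map $\phi:J\to M$ from a left ideal $J$ to $\mathcal D$. That is, we need $v\in M$ with $Qv=\phi(Q)$ for all $Q\in J$. This is a finite system, as $\mathcal D$ is Noetherian.

In the module $E=(M\oplus\mathcal D)/\{(\phi(Q),-Q):Q\in J\}$, the classes $e$ of $(1,0)$ and $v$ of $(0,1)$ satisfy $e\ne0$, $\partial_ie=0$ and $Qv=\phi(Q)e$. The $\partial_i$ extend to commuting derivations of $\mathrm{Sym}_M(E)/(e-1)$, which is a polynomial ring over $M$. Its fraction field contains a solution, so $M$ does too. ∎

A *gradient space* is a subspace $F\subseteq M^N$ spanned by gradients. Let $K_F=\{v\in M:\nabla v\in F\}$. Let $I_F$ consist of those $\delta\in\mathfrak g$ for which some $M$-linear map $F\to M$ sends $\nabla v$ to $\delta v$ for all $v\in K_F$. Note that $I_{\{0\}}=\mathfrak g$.

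**Lemma 3.** *For every gradient space $F$, the set $I_F$ is an ideal of $\mathfrak g$.*

*Proof.* Choose a basis $\nabla u_1,\dots,\nabla u_r$ of $F$, and for $v\in K_F$ write $\nabla v=\sum_jv_j\nabla u_j$. Equality of mixed partial derivatives gives $\sum_j\nabla v_j\wedge\nabla u_j=0$. By Cartan's lemma, $\nabla v_j=\sum_kv_{jk}\nabla u_k$ with $v_{jk}=v_{kj}$. In particular $v_j\in K_F$.

The set $I_F$ is the annihilator in $\mathfrak g$ of the forms $\omega_v=\mathrm Dv-\sum_jv_j\mathrm Du_j$, $v\in K_F$. These satisfy

$$
\partial_i\omega_v=\sum_j(\partial_iu_j)\mathrm Dv_j-\sum_{j,k}v_{jk}(\partial_iu_k)\mathrm Du_j=\sum_j(\partial_iu_j)\,\omega_{v_j}. \tag{5}
$$

Let $\delta\in\mathfrak g$ and $\epsilon\in I_F$. By (5), $\nabla\langle\delta,\omega_v\rangle=\sum_j\langle\delta,\omega_{v_j}\rangle\nabla u_j$, so $\epsilon\langle\delta,\omega_v\rangle=\sum_j\langle\delta,\omega_{v_j}\rangle\,\epsilon u_j$. On expanding both sides, the terms with $v_{jk}$ cancel by symmetry and leave

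$$
\epsilon\delta v=\sum_j(\delta v_j)(\epsilon u_j)+\sum_jv_j\,\epsilon\delta u_j .
$$

Applying $\delta$ to $\epsilon v=\sum_jv_j\,\epsilon u_j$ and subtracting gives $[\delta,\epsilon]v=\sum_jv_j[\delta,\epsilon]u_j$. ∎

**Lemma 4.**

1. *If $F$ is a gradient space, $q$ is algebraic and $\nabla q\notin F$, then some $\delta\in I_F$ has $\delta e^q=e^q$.*
2. *If $z$ is algebraic and non-constant, then some $\delta\in\mathfrak g$ has $\delta\varphi(z)=0$ and $\delta\Phi(z)=1$.*

*Proof.* For any derivation $\eta$ of $M$ over $\mathbb C$, the derivation $\tilde\eta=\eta-\sum_i(\eta\theta_i)\partial_i$ vanishes on $\mathbb C(\theta)$. It is thus a functional on $\Omega$ and vanishes on algebraic germs. Whenever $\nabla v=\sum_jv_j\nabla u_j$,

$$
\tilde\eta v-\sum_jv_j\,\tilde\eta u_j=\eta v-\sum_jv_j\,\eta u_j. \tag{6}
$$

For part 1, choose $\xi=\sum_i\xi_i\partial_i$ with $\xi_i\in M$ such that $\xi$ vanishes on $K_F$ and $\xi q=1$. Since $(\xi-m)(q^ke^{mq})=kq^{k-1}e^{mq}$, the elements $q^ke^{mq}$ form Jordan chains of $\xi$ with distinct eigenvalues $m$. They are therefore linearly independent over the field $\ker\xi$, so $q$ and $e^q$ are algebraically independent over it. Hence there is a derivation $\eta$ that vanishes on $\ker\xi$ and on $q$, with $\eta e^q=e^q$.

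By (6), $\tilde\eta$ is zero on every $\omega_v$, $v\in K_F$, and equals one on $\zeta=\mathrm De^q/e^q$. We have $\partial_i\zeta=\mathrm D(\partial_iq)=0$. Together with (5), this shows that $\zeta$ and the $\omega_v$ span a submodule on which $\tilde\eta$ is $\mathcal D$-linear. Apply Lemma 2.

For part 2, Liouville's theorem that $\Phi$ is not elementary (see Rosenlicht, 1972) implies that $t,\varphi(t),\Phi(t)$ are algebraically independent over $\mathbb C$. The range of $z$ contains an interval, so the same holds for $z,\varphi(z),\Phi(z)$. Choose $\eta$ with the values $0,0,1$ on them. By (6), $\tilde\eta$ has the same values. Since

$$
\partial_i\mathrm D\varphi(z)=-z(\partial_iz)\,\mathrm D\varphi(z),\qquad \partial_i\mathrm D\Phi(z)=(\partial_iz)\,\mathrm D\varphi(z),
$$

the two differentials span a submodule on which $\tilde\eta$ is $\mathcal D$-linear. Apply Lemma 2 again. ∎

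Call a finite family of algebraic germs *separated* if each member is non-constant and $z^2-w^2$ is non-constant for any two members $z,w$ with different indices.

**Lemma 5.** *Let $z$ belong to a separated family, and let $\mathcal F$ be a finite set of gradient spaces, none containing $\nabla z$. There is $\nu\in\mathfrak n\cap\bigcap_{F\in\mathcal F}I_F$ with $\nu\Phi(z)=1$ and $\nu\Phi(w)=0$ for all other members $w$.*

*Proof.* For any member $w$ and $\delta\in\mathfrak g$, the quantities

$$
\chi_w(\delta)=\delta\varphi(w)/\varphi(w),\qquad b_w(\delta)=\delta\Phi(w)-\chi_w(\delta)\Phi(w)
$$

have zero gradient and so are complex numbers. A direct calculation then gives

$$
b_w([\nu,\delta])=\chi_w(\delta)\,b_w(\nu)\qquad\text{whenever }\chi_w(\nu)=0. \tag{7}
$$

We may assume $\{0\}\in\mathcal F$. By Lemma 4, start from $\nu$ with $\chi_z(\nu)=0$ and $b_z(\nu)=1$. For each $F\in\mathcal F$ in turn, Lemma 4 with $q=-z^2/2$ gives $\delta\in I_F$ with $\chi_z(\delta)=1$, and we replace $\nu$ by $[\nu,\delta]$. By Lemma 3 and (7), the result lies in $\mathfrak n$ and in every $I_F$, and still has $b_z(\nu)=1$.

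Next, for each other member $w$, Lemma 4 with $q=(w^2-z^2)/2$ and $F=\{0\}$ gives $\delta$ with $\chi_z(\delta)-\chi_w(\delta)=1$. Replace $\nu$ by $[\nu,\delta]-\chi_w(\delta)\nu$. This stays in the same ideals and multiplies each $b_u(\nu)$ by $\chi_u(\delta)-\chi_w(\delta)$. It thus makes $b_w$ zero, while preserving $b_z=1$ and all earlier zeros. ∎

Now let $\mathcal K$ be a finite set. Let the positive definite matrix $\Gamma$, the vectors $y^k$ and the scalars $q_k$, $k\in\mathcal K$, have algebraic entries. Put $P_S^k=P_S(y^k,\Gamma)$ and, for $j\notin T\subseteq\mathcal B$,

$$
z^k_{j|T}=\frac{y_j^k-\Gamma_{jT}\Gamma_{TT}^{-1}y_T^k}{\sqrt{\gamma_{jj}-\Gamma_{jT}\Gamma_{TT}^{-1}\Gamma_{Tj}}}.
$$

For an ordering $j_1,\dots,j_r$ of a non-empty set $S\subseteq\mathcal B$, let $T_t=\{j_1,\dots,j_t\}$. The *flag space* of this ordering and of $k$ is the span of the $r$ gradients $\nabla z^k_{j_t|T_{t-1}}$. For $r=2$ we call it a *pair space*. Let $\mathcal E_0$ be the span of all $\nabla q_k$ and all $\nabla z^k_{j|\emptyset}$. We use three conditions.

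- **(C1)** The family $(z^k_{j|T})$ is separated.
- **(C2)** Each flag space of a set $S$ has dimension $|S|$. For each $k$, the gradients $\nabla z^k_{j|\emptyset}$, $j\in\mathcal B$, are linearly independent.
- **(C3)** No pair space is contained in $\mathcal E_0$.

**Lemma 6.** *Assume (C1). Fix $k$ and an ordering of $S$, and let $\mathcal F$ be a finite set of gradient spaces, none containing the corresponding flag space. There is $\delta\in\mathfrak n\cap\bigcap_{F\in\mathcal F}I_F$ with $\delta P_S^k=1$ and $\delta P_{S'}^{k'}=0$ for all $(S',k')\ne(S,k)$ such that $|S'|\le|S|$.*

*Proof.* Let $G$ be the matrix indexed by subsets of $\mathcal B$ with $G_{T,T'}=(\prod_{j\in T}\partial/\partial y_j)P_{T'}$. This entry is zero unless $T\subseteq T'$, and $G_{T,T}$ is the density of $Y_T$, so $G$ is triangular and invertible. For $i\in T$,

$$
\Big(y_i+\sum_j\gamma_{ij}\frac{\partial}{\partial y_j}\Big)G_{T,T'}=0 .
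$$

Indeed, when $T\subseteq T'$ the density of $Y_{T'}$ satisfies this identity, and we integrate over the coordinates in $T'\setminus T$.

For $j\notin T$, the $y_j$-derivative of row $T$ is row $T\cup\{j\}$. By inverting $\Gamma_{TT}$ in the last display, the derivatives with $j\in T$ are also combinations of rows, with coefficients rational in $(y,\Gamma)$. By the heat equation, derivatives in $\Gamma$ are constant multiples of second derivatives in $y$. Substitute $(y^k,\Gamma)$ for each $k\in\mathcal K$, and let $G$ now denote the block diagonal matrix with these blocks. We obtain $\partial_iG=A_iG$, where the $A_i$ have algebraic entries.

For $\delta\in\mathfrak g$, the matrix $\delta G$ solves the same system. Hence $\delta G=G\,c(\delta)$ for a complex matrix $c(\delta)$ with the same triangular pattern. From $\delta\epsilon G=G\,c(\delta)c(\epsilon)$ we see that $c$ preserves commutators. Call $|T'\setminus T|$ the *length* of the entry $(T,T')$. Lengths add under matrix multiplication.

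Each diagonal entry of $G$ is an algebraic germ times the exponential of an algebraic germ. So $c(\nu)$ has zero diagonal for $\nu\in\mathfrak n$. Moreover, within each block, $G_{T,T\cup\{j\}}=G_{T,T}\,\Phi(z_{j|T})$. The entries of length one are therefore $c(\nu)_{T,T\cup\{j\}}=\nu\Phi(z_{j|T})$.

Assign each $F\in\mathcal F$ to an index $t$ for which $\nabla z^k_{j_t|T_{t-1}}\notin F$. For each $t$, Lemma 5 gives $\nu_t\in\mathfrak n$ that lies in $I_F$ for all $F$ assigned to $t$, and such that the length-one part of $c(\nu_t)$ is the matrix unit at $(T_{t-1},T_t)$ in block $k$. Put

$$
\delta=[\cdots[[\nu_1,\nu_2],\nu_3],\dots,\nu_r].
$$

By Lemma 3, $\delta$ lies in $\mathfrak n$ and in every $I_F$. The matrix $c(\delta)$ has no non-zero entry of length below $r$, and its part of length $r$ is the matrix unit at $(\emptyset,S)$ in block $k$. Reading off the rows $\emptyset$ of $\delta G=G\,c(\delta)$ proves the claim. ∎

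**Theorem 5.** *Assume (C1)–(C3), and let $x$ be the vector of all $e^{q_k}$ and all $P_S^k$ with $S\ne\emptyset$. If an algebraic germ $g$ equals $H\circ x$ for a closed form $H$, then $\nabla g\in\mathcal E_0$.*

*Proof.* Let $H_1,H_2,\dots$ be the sequence that defines $H$. Put $v_t=H_t\circ x$ and $h_{t,\alpha}=(\partial H_t/\partial x_\alpha)\circ x$. If step $t$ is of type (b), with arguments $H_s,H_{s'}$, let $F_t$ be the span of $\nabla v_s$ and $\nabla v_{s'}$. Otherwise let $F_t=\{0\}$. Then

$$
\nabla v_t=\sum_\alpha h_{t,\alpha}\nabla x_\alpha,\qquad \delta v_t=\sum_\alpha h_{t,\alpha}\,\delta x_\alpha\quad\text{for }\delta\in I_{F_1}\cap\dots\cap I_{F_t}. \tag{8}
$$

The first identity is the chain rule. The second follows by induction on $t$. At a step $f(H_s,H_{s'})$, the definition of $I_{F_t}$ turns $\nabla v_t=f_1\nabla v_s+f_2\nabla v_{s'}$ into $\delta v_t=f_1\delta v_s+f_2\delta v_{s'}$. At a simple root, every derivation obeys the same formula for implicit differentiation.

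*Claim.* Suppose that none of $F_1,\dots,F_t$ is a pair space. If $\nabla v_t\in\mathcal E$, where $\mathcal E$ is spanned by the gradients of at most two algebraic germs, then $\nabla v_t\in\mathcal E_0$.

To prove this, fix $(S,k)$ with $|S|\ge2$. We first find an ordering of $S$ whose flag space lies in none of $\mathcal E,F_1,\dots,F_t$. These spaces have dimension at most two, so by (C2) any ordering works if $|S|\ge3$. If $S=\{i,j\}$, its two pair spaces are different. Otherwise both would be spanned by $\nabla z^k_{i|\emptyset}$ and $\nabla z^k_{j|\emptyset}$, contrary to (C3). So one of them differs from $\mathcal E$, and by hypothesis it also differs from every $F_s$.

Let $\delta$ be given by Lemma 6 for this ordering and these spaces. Since $\delta\in I_{\mathcal E}$ and $\delta$ annihilates algebraic germs, $\delta v_t=0$. Since $\delta\in\mathfrak n$, it annihilates every $e^{q_{k'}}$. Thus (8) reads

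$$
0=h_{t,(S,k)}+\sum_{k'}\ \sum_{|S'|>|S|}h_{t,(S',k')}\,\delta P_{S'}^{k'} .
$$

Downward induction on $|S|$ gives $h_{t,(S,k)}=0$ whenever $|S|\ge2$. The remaining inputs are $e^{q_k}$ and $P^k_{\{j\}}=\Phi(z^k_{j|\emptyset})$, whose gradients lie in $\mathcal E_0$. The first identity in (8) now proves the claim.

Suppose that some $F_t$ is a pair space, and take the first such $t$. The claim applies to both arguments of step $t$, with $\mathcal E=F_t$. It gives $F_t\subseteq\mathcal E_0$, contrary to (C3). Hence no $F_t$ is a pair space, and we may apply the claim to the last step, with $\mathcal E$ spanned by $\nabla g$. ∎

*Proof of Theorem 2.* Take $\theta=(a,b,\rho)$ and a single index $k$, with $q_k=0$, $y^k=(a,b)$ and $\Gamma$ the correlation matrix. The family in (C1) is

$$
a,\qquad b,\qquad z_1=\frac{b-\rho a}{\sqrt{1-\rho^2}},\qquad z_2=\frac{a-\rho b}{\sqrt{1-\rho^2}} .
$$

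Both $z_1^2$ and $z_2^2$ depend on $\rho$, and $z_1^2-z_2^2=b^2-a^2$. The space $\mathcal E_0$ is spanned by $\nabla a$ and $\nabla b$. So (C1)–(C3) hold at every base point, while $\nabla\rho\notin\mathcal E_0$. Apply Theorem 5. ∎

*Proof of Theorem 1, part 1.* If $p_1\ge1$ and $d\ge2$, Theorem 4 and (1) give $\sigma_{ij}$.

If $d\le p_2+p_3+1$, which includes the case $d=1$, choose $T\subseteq\mathcal A$ with $|T|=d-1$. For almost every $\theta$, the matrix $\Sigma_{TT}$ is invertible and its Schur complement in $\Sigma$ has rank one and a positive diagonal. With $c_{ij}=\Sigma_{iT}\Sigma_{TT}^{-1}\Sigma_{Tj}$, this gives

$$
\sigma_{ij}=c_{ij}\pm\sqrt{(\sigma_{ii}-c_{ii})(\sigma_{jj}-c_{jj})},
$$

where the sign is locally constant. Every entry of $\Sigma$ on the right has a closed form by Theorem 1 of Heinonen and Virta (2026).

In both cases all of $\Sigma$ has a closed form. Almost everywhere, $\lambda_1,\dots,\lambda_d$ are simple roots of its characteristic polynomial. ∎

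*Proof of Theorem 1, part 2.* A formula valid at one parameter is valid at all nearby ones. We may therefore assume that $\lambda_1,\dots,\lambda_d$ are distinct at $\theta_0$, and that $\theta_0$ lies in $\Theta=\{\theta:l_j\ne0\text{ for all }j\in\mathcal B\}$. This set is connected, as $d\ge2$. The germs of $g$ and of the constrained $\mu_j$ are then algebraic.

Given $Z$, the moments of an exponential variable $X_c$ are polynomials in $e^{-W_c}$, and those of a Poisson variable are polynomials in $e^{W_c}$. By Lemma 1, any finitely many moments of $X$ are therefore fixed linear combinations of the products $e^{q_k}P_S^k$. Here $k$ ranges over a finite set $\mathcal K\subseteq\mathbb Z^{\mathcal A}$, and

$$
q_k=k^\top\mu_{\mathcal A}+\tfrac12\|L_{\mathcal A}^\top k\|^2,\qquad y^k=\mu_{\mathcal B}+L_{\mathcal B}L_{\mathcal A}^\top k,\qquad \Gamma=I+L_{\mathcal B}L_{\mathcal B}^\top .
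$$

By Theorem 5, it suffices to verify (C1)–(C3) and $\nabla g\notin\mathcal E_0$.

*Condition (C1).* Each $z^k_{j|T}$ is analytic on $\Theta$, continuous everywhere and zero when $l_j=0$. If $l_j$ is the only non-zero row, its square is $\|l_j\|^2$, so it is non-constant. A difference of two squares that is constant near $\theta_0$ is constant everywhere, and the constant is zero, by evaluation at $L=0$. It remains to distinguish the squares for different triples $(j,T,k)$ and $(j',T',k')$. In each case below, the unmentioned rows of $L$ are zero.

- If $j\ne j'$, take $l_j\ne0$. The squares are $\|l_j\|^2$ and $0$.
- If $j=j'$ and $k_c\ne k'_c$, take $\|l_j\|=1$ and $l_c=\varepsilon l_j$. The squares are $(\mu_j+\varepsilon k_c)^2/2$ and $(\mu_j+\varepsilon k'_c)^2/2$, which differ for small $\varepsilon\ne0$.
- If $j=j'$ and, say, $i\in T\setminus T'$, take $\|l_j\|=1$ and $l_i=s_is_jl_j$. The squares are $1/3$ and $1$.

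*Condition (C2).* The function $z^k_{j|T}$ involves no binary rows outside $T\cup\{j\}$. It does depend on $l_j$, because it vanishes at $l_j=0$ without vanishing identically. Both families of gradients in (C2) are therefore triangular with respect to the rows of $L$, and so linearly independent.

*Condition (C3) and the targets.* If an analytic germ $u$ has $\nabla u\in\mathcal E_0$, then by Cramer's rule the same linear dependence holds pointwise at almost every $\theta$ near $\theta_0$. To exclude this, it suffices to find, for almost every $\theta$, a direction along which all $q_k$ and all $z^k_{j|\emptyset}$ are stationary but $u$ is not.

Since $d\ge|\mathcal A|+2$, there is a non-zero skew-symmetric matrix $J$, chosen measurably as a function of $L_{\mathcal A}$, such that $L_{\mathcal A}J=0$. Fix distinct $i,j\in\mathcal B$ and move $l_j$ in the direction $Jl_j$, keeping the other coordinates of $\theta$ fixed. Then $\|l_j\|$ and $L_{\mathcal A}l_j$ are stationary, and hence so are all the functions that define $\mathcal E_0$.

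The derivative of $\sigma_{ij}$ in this direction is $l_i^\top Jl_j$, which is non-zero almost everywhere. Thus $\nabla\sigma_{ij}\notin\mathcal E_0$. With $\rho=\gamma_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}$, the derivative of $z^k_{j|\{i\}}$ is $-z^k_{i|\{j\}}/(1-\rho^2)$ times the derivative of $\rho$. This is also non-zero almost everywhere, which proves (C3).

Finally, let $\lambda$ be a simple eigenvalue of $L^\top L$ with unit eigenvector $v$. Its derivative is $2(v^\top l_j)(v^\top Jl_j)$. Fix all rows except $l_i$ in such a way that $Jl_j\ne0$ and $B=L^\top L-l_il_i^\top$ has simple eigenvalues. Almost every choice qualifies, because $p-1\ge d-1$. Let $w$ be $l_j$ or $Jl_j$. We show that $v^\top w=0$ confines $l_i$ to a null set.

If $v^\top l_i=0$, then $v$ is an eigenvector of $B$, and $l_i$ lies in one of $d$ fixed hyperplanes. Otherwise the equation $(v^\top l_i)l_i=(\lambda I-B)v$ gives

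$$
l_i=\pm\frac{(\lambda I-B)v}{\sqrt{v^\top(\lambda I-B)v}} .
$$

The pairs $(v,\lambda)$ with $\|v\|=1$ and $v^\top w=0$ form a manifold of dimension $d-1$, so these $l_i$ form a null set in $\mathbb R^d$. Hence the derivative of each of $\lambda_1,\dots,\lambda_d$ is non-zero almost everywhere, and none of their gradients lies in $\mathcal E_0$. ∎
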